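# Minimizing Weak-Type Semistrictly Quasi L-convex and M-convex Functions on Known Domains

Claude

*Autonomous unpublished manuscript*

## — One Logarithm versus $n-1$ Logarithms in Fixed Dimension $n$ —

**Keywords:** quasiconvex function, discrete optimization, L-convex function, M-convex function, query complexity

**Abstract**

Murota and Shioura defined semistrict quasi L-convexity and M-convexity in strong and weak forms, and their fast minimization algorithms need the strong forms. We determine the query complexity of minimization under the weak forms for every fixed number $n\ge2$ of variables, when the effective domain is known. Consider a weak-type quasi L-convex function that is constant along the all-ones direction, on an explicitly given L-convex set of width $K$. Although the proximity theorem fails, it can be minimized with $2^{O(n^4)}\log K$ comparisons, and the dependence on $K$ is optimal. For weak-type quasi M-convex functions on the zero-sum points of $[-L,L]^n$, the complexity is instead $\Theta((\log L)^{n-1})$, even with randomization.

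**Contents**

1. Introduction
2. Review of the Weak Axioms
3. Minimization under Weak Quasi L-convexity
4. Minimization under Weak Quasi M-convexity

## 1 Introduction

Quasiconvexity is a property of level sets, and in continuous optimization it is the shape of the level sets that makes fast search possible. A separating hyperplane through a well-chosen point discards a constant fraction of the search region. In fixed dimension, the number of steps is therefore logarithmic in the precision.

In discrete optimization, Murota and Shioura [13] obtained ordinal counterparts of the L-convex and M-convex functions of discrete convex analysis [12]. Let $V$ be a set of $n$ elements. On the L side they consider functions $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ and two axioms. The strong one, (SSQSB), is the quasisubmodularity of Milgrom and Shannon [11]. The weak one reads as follows.

> **(SSQSB$_{\rm w}$)** For all $p,q\in\operatorname{dom}g$, either $\min\{g(p\wedge q),g(p\vee q)\}<\max\{g(p),g(q)\}$, or these four values are equal.

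For minimization, it is combined with

$$g(p+\mathbf 1)=g(p)\qquad(p\in\mathbf Z^V).\tag{1.1}$$

On the M side, write $\Delta f(x;v,u)=f(x-\chi_u+\chi_v)-f(x)$. The weak axiom is the following.

> **(SSQM$_{\rm w}$)** For all distinct $x,y\in\operatorname{dom}f$ there are $u\in\operatorname{supp}^+(x-y)$ and $v\in\operatorname{supp}^-(x-y)$ such that $\Delta f(x;v,u)$ and $\Delta f(y;u,v)$ are both zero, or one of them is negative.

The strong axiom (SSQM) asks for a suitable $v$ for every $u$.

The weak axioms are the ones that speak about level sets. In the absence of ties, (SSQSB$_{\rm w}$) says precisely that every level set contains the meet or the join of any two of its points. Likewise, (SSQM$_{\rm w}$) says that every level set has a one-sided exchange property [13, Th. 3.10, 5.8].

Under either weak axiom a local minimum is global, but the proximity theorems and the minimizer cut of [13] need the strong axioms. For the weak axioms, [13] offers descent methods with $O(K^{n-1})$ and $O(L^{n-1})$ iterations, where $K$ and $L$ measure the width of the domain. Binary search nested $n-1$ deep improves these bounds to $O(\log K)^{n-1}$ and $O(\log L)^{n-1}$.

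We ask whether the shape of the level sets alone permits search with a single logarithm. The two sides give opposite answers.

- **It does for L** (Theorem 3.1). Assume (SSQSB$_{\rm w}$) and (1.1), and let the domain be an explicitly given L-convex set of width $K$. Then $2^{O(n^4)}\log K$ comparisons suffice. For fixed $n$, the algorithm runs in polynomial time.
- **It does not for M when $n\ge3$** (Theorem 4.1). Assume (SSQM$_{\rm w}$) on the zero-sum points of $[-L,L]^n$. For $L\ge 2^{Cn^4}$, with an absolute constant $C$, even randomized algorithms need $\lfloor(\log L)/(2n)\rfloor^{n-1}$ evaluations.

Table 1: Number of queries for fixed $n\ge2$, on the domains just described

| | strong axiom [13] | weak axiom [13] | weak axiom (this paper) |
|---|---|---|---|
| L | $O(\log K)$ | $O(K^{n-1})$ | $\Theta(\log K)$ |
| M | $O(\log L)$ | $O(L^{n-1})$ | $\Theta((\log L)^{n-1})$ |

Under the strong axioms, M is the better understood side, with a polynomial-time algorithm [13, Th. 4.9]. Under the weak axioms it is the harder side.

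The first result is the main one. Scaling is unavailable for it, since a coarse minimizer can be arbitrarily far from the true one (Remark 3.2). In place of proximity we prove a *sieve theorem* (Theorem 3.5). For any distribution of candidates, there is a grid of bounded size, chosen before the function is seen, whose values certify that most candidates are no better than the best grid point.

Among later works on these classes, Fujishige and Mizutani [7] study local optimality for several weak forms of ordinal submodularity. Murota and Shioura [14] show that proximity fails for semistrictly quasi M$^\natural$-convex functions. We know of no earlier work on the query complexity of the weak axioms.

Several general ideas are borrowed. Repeated halving of a nonconvex candidate set is used for contraction maps in [3]. Inferring many answers from a few comparisons is the theme of [9], and ring separators come from [8]. On the M side, the closest work is that of Demaine and Langerman [4] on totally unimodal matrices, a two-dimensional problem with coordinate moves. Hiding a solution on a random curve is the idea of the "herringbone" bound for Tarski fixed points [5], which is amplified recursively in [2, 10].

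**Remark 1.1.** Our bound on the L side is exponential in $n$, and it uses knowledge of the domain. We do not settle the question in [13, Section 6.2] of an algorithm polynomial in $n$. □

Section 2 fixes notation and recalls the results we use. Sections 3 and 4 treat the L side and the M side, and can be read independently.

## 2 Review of the Weak Axioms

### 2.1 Definitions and Notation

We put $d=n-1\ge1$, $V=\{0,1,\dots,d\}$ and $W=\{1,\dots,d\}$. The characteristic vector of $X\subseteq V$ is $\chi_X$, and $\operatorname{supp}^{\pm}(x)=\{v\mid \pm x(v)>0\}$. We write
$$\|x\|=\max_{v\in W}|x(v)|,\qquad Q(c,r)=\{x\mid \|x-c\|\le r\}.$$
Logarithms are to base 2.

An *evaluation* returns a function value, and a *comparison* returns the order relation between two values. Our upper bounds count comparisons and our lower bounds count evaluations, so all of them hold in both models up to a factor of two.

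A function $\varphi:\mathbf Z\to\mathbf R\cup\{+\infty\}$ is *semistrictly quasiconvex* if $\varphi(\beta)\le\max\{\varphi(\alpha_1),\varphi(\alpha_2)\}$ whenever $\alpha_1<\beta<\alpha_2$, with strict inequality when $\varphi(\alpha_1)\ne\varphi(\alpha_2)$.

### 2.2 Known Results

Results of [13] are numbered as in its preprint version.

**Theorem 2.1** ([13, Example 5.1]). *The function $(\alpha,\beta)\mapsto\varphi(\alpha-\beta)$ satisfies* (SSQSB$_{\rm w}$) *if and only if $\varphi$ is semistrictly quasiconvex.*

**Theorem 2.2** ([13, Th. 3.18, 4.1]). *Let $f$ satisfy* (SSQM$_{\rm w}$).

(i) *The restriction of $f$ to any box satisfies* (SSQM$_{\rm w}$).

(ii) *If $x,y\in\operatorname{dom}f$ and $f(y)<f(x)$, then $\Delta f(x;v,u)<0$ for some $u\in\operatorname{supp}^+(x-y)$ and $v\in\operatorname{supp}^-(x-y)$.*

**Theorem 2.3** (see [6, 12]). *Let $\rho:2^V\to\mathbf Z$ be submodular with $\rho(\emptyset)=0$, and let*
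$$B=\{x\in\mathbf Z^V\mid x(S)\le\rho(S)\ (S\subseteq V),\ x(V)=\rho(V)\}.$$
*For distinct $x,y\in B$ there are $u\in\operatorname{supp}^+(x-y)$ and $v\in\operatorname{supp}^-(x-y)$ with $x-\chi_u+\chi_v\in B$ and $y+\chi_u-\chi_v\in B$.*

It is immediate from the definition that (SSQSB$_{\rm w}$) is inherited by restrictions to sublattices. Every submodular function satisfies it.

## 3 Minimization under Weak Quasi L-convexity

**Theorem 3.1.** *Let $g$ satisfy* (SSQSB$_{\rm w}$) *and (1.1). Suppose that $\operatorname{dom}g$ is nonempty and is given explicitly by inequalities $p(u)-p(v)\le b_{uv}$ with $b_{uv}\in\mathbf Z$. Suppose also that the width*
$$K=\max\{\|p-q\|\mid p,q\in\operatorname{dom}g,\ p(0)=q(0)=0\}$$
*is finite and at least 2.*

(i) *A deterministic algorithm finds a minimizer of $g$ with $2^{O(n^4)}\log K$ comparisons. For fixed $n$, its running time is polynomial in the size of the given inequalities.*

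(ii) *For every $n\ge2$, a randomized algorithm that succeeds with probability $2/3$ on all such functions needs $\Omega(\log K)$ evaluations.*

We identify $p\in\mathbf Z^W$ with $(0,p)\in\mathbf Z^V$, so that $p(0)=0$. For a finite box $D\subseteq\mathbf Z^W$, let $\mathcal H(D)$ be the class of functions $h:D\to\mathbf R$ with the following property: the function $g(p)=h(p-p(0)\mathbf 1)$, taken as $+\infty$ where undefined, satisfies (SSQSB$_{\rm w}$).

This class is preserved by translation, by passing to a smaller box, and by fixing some coordinates. The last two operations restrict $g$ to a sublattice.

**Remark 3.2.** No proximity theorem holds for $\mathcal H(D)$. On $D=[0,K]\times[0,1]$, put $h(t,0)=t$ and $h(t,1)=-1-t$.

If $p$ and $q$ lie in different rows, then one of $p\wedge q$ and $p\vee q$ lies in row 1, where all values are lower than in row 0. Each row is a sublattice on which $g$ is affine. Hence $h\in\mathcal H(D)$.

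The point $(0,0)$ minimizes $h$ on $D\cap 2\mathbf Z^2$, but the only minimizer on $D$ is $(K,1)$. □

### 3.1 Location of Better Points

Let $p,q\in D$ and $w=q-p\in\mathbf Z^V$, so that $w(0)=0$. For an interval $I=[\lambda,\lambda']$ with integer endpoints, let $\pi_I$ be the nearest-point map from $\mathbf Z$ onto $I$, and define
$$y_I(v)=p(v)+\pi_I(w(v))-\pi_I(0)\qquad(v\in V).$$
Since $\pi_I$ is nondecreasing and 1-Lipschitz, we have
$$y_I\in[p\wedge q,\,p\vee q],\qquad \|y_I-p\|\le\lambda'-\lambda.$$

**Lemma 3.3.** *Let $h\in\mathcal H(D)$ and $h(q)<h(p)$. Let $\lambda_0<\dots<\lambda_m$ be integers such that all values of $w$ lie in $[\lambda_0,\lambda_m]$. Then $h(y_I)<h(p)$ for some $I=[\lambda_{i-1},\lambda_i]$.*

*Proof.* For $I=[\lambda_0,\lambda_m]$ we have $y_I=q$. Suppose that $h(y_{[\lambda,\lambda']})<h(p)$, and let $\lambda<\nu<\lambda'$.

The vectors $p+\pi_{[\lambda,\lambda']}\circ w$ and $p+\nu\mathbf 1$ have meet $p+\pi_{[\lambda,\nu]}\circ w$ and join $p+\pi_{[\nu,\lambda']}\circ w$. Their own $g$-values are different, and the larger one is $h(p)$. By (SSQSB$_{\rm w}$), one of $h(y_{[\lambda,\nu]})$ and $h(y_{[\nu,\lambda']})$ is less than $h(p)$. Repeating this step proves the lemma. □

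The next lemma turns a distant better point into a nearby one. The nearby point depends on $q$ through fewer than $d$ coordinates, and through $p$ only in the other coordinates.

**Lemma 3.4.** *Let $h\in\mathcal H(D)$, let $\delta$ be a positive integer, and suppose that $h(q)<h(p)$ and $\|q-p\|\ge4\delta$. Then there is $y\in[p\wedge q,p\vee q]$ with $h(y)<h(p)$ and $\|y-p\|\le\delta$ that has the form*
$$
\begin{aligned}
y(v)&=q(v)-q(j)+k\delta &&(v\in U),\\
y(v)&\equiv p(v)\ \text{ or }\ y(v)\equiv0\pmod\delta &&(v\in W\setminus U),
\end{aligned}
$$
*where $U\subsetneq W$, $j\in V$, $k\in\mathbf Z$ and $|k\delta-p(j)|\le(3d+1)\delta$.*

*Proof.* Sort $V$ by the values of $w$. Cut it into blocks wherever two consecutive values differ by at least $3\delta$. The values on one block span an interval of length at most $3d\delta$.

In each block choose an element $j$, taking $j=0$ in the block that contains $0$. Enlarge the interval of the block to the smallest interval whose endpoints are congruent to $q(j)$ modulo $\delta$, and divide it into *windows* of length $\delta$. Consecutive enlarged intervals are separated by *gaps* of length greater than $\delta$.

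By Lemma 3.3, we have $h(y_I)<h(p)$ for some window or gap $I$.

(Case 1: $I$ is a gap.) Then $y_I=p\pm s\chi_X$ with $s>\delta$ and $\emptyset\ne X\subseteq W$. Apply Theorem 2.1 to the sublattice $\{p+\alpha\chi_X+\beta\chi_{V\setminus X}\mid\alpha,\beta\in\mathbf Z\}$. It shows that $t\mapsto g(p+t\chi_X)$ is semistrictly quasiconvex. Hence $y=p\pm\delta\chi_X$ satisfies $h(y)<h(p)$. We take $U=\emptyset$ and $j=k=0$.

(Case 2: $I$ is a window.) Let $j$ be the chosen element of its block, and put $y=y_I$.

The number $0=w(0)$ is not an interior point of $I$. Indeed, either the block contains $0$ and the endpoints of $I$ are multiples of $\delta$, or $w(0)$ lies outside the enlarged interval. So $\pi_I(0)$ is an endpoint of $I$, and $q(j)-\pi_I(0)=k\delta$ for an integer $k$. Moreover,
$$|k\delta-p(j)|=|w(j)-\pi_I(0)|\le(3d+1)\delta.$$

Let $U$ be the set of $v\in W$ such that $w(v)$ is interior to $I$. For $v\in U$ we have $y(v)=q(v)-\pi_I(0)=q(v)-q(j)+k\delta$. For $v\notin U$ we have $y(v)\equiv p(v)$. This proves the lemma if $U\ne W$.

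Suppose that $U=W$. Since $\|w\|\ge4\delta$, the values $w(v)$ for $v\in W$ all have the same sign and absolute value greater than $3\delta$. So the block is $W$, and $j\in U$. Then $y(j)=k\delta\equiv0$, and we may remove $j$ from $U$. □

### 3.2 The Sieve Theorem

A *grid* in $D$ is a nonempty product set $G=\prod_{v\in W}G_v\subseteq D$. A *difference inequality* has the form $q(u)-q(v)\le t$ with $u,v\in V$ and $t\in\mathbf Z$, where $q(0)=0$. A *weight* is a nonnegative function $\mu$ on $D$, and $\mu(Y)$ denotes its sum over $Y$.

**Theorem 3.5.** *For $d\ge0$ and $0<\varepsilon\le1/2$ there is an integer $N_d(\varepsilon)=2^{O(d^3+d\log(1/\varepsilon))}$ with the following property. For every weight $\mu$ on a box $D\subseteq\mathbf Z^d$, there is a grid $G\subseteq D$ with all $|G_v|\le N_d(\varepsilon)$ such that, for each $h\in\mathcal H(D)$, the order of the values of $h$ on $G$ determines a set $Y\subseteq D$ satisfying:*

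(a) *$Y$ contains every $q\in D$ with $h(q)<\min_Gh$;*

(b) *$\mu(Y)\le\varepsilon\mu(D)$;*

(c) *$Y$ is defined by a Boolean combination of at most $N_d(\varepsilon)$ difference inequalities.*

*Proof.* We use induction on $d$, and keep $N_d(\varepsilon)$ nondecreasing in $d$. For $d=0$, take $G=D$ and $Y=\emptyset$. Let $d\ge1$, and put $J=(d+1)(6d+15)$.

We first construct a test that removes either a cube or the exterior of a larger cube.

**Claim 1.** Let $c\in D$, let $\delta\ge1$ be an integer, let $\nu$ be a weight, and let $0<\eta\le1/2$. There is a grid $G'\subseteq D$ such that, for each $h\in\mathcal H(D)$, the order of $h$ on $G'$ determines a set
$$T\in\{D\cap Q(c,\delta),\ D\setminus Q(c,9\delta)\}$$
and a set $Y'$ with $\nu(Y')\le\eta\nu(D)$, and $Y'$ contains every $q\in T$ with $h(q)<\min_{G'}h$. Both $|G'_v|$ and the number of difference inequalities defining $Y'$ are at most $2^{O(d)}N_{d-1}(\eta')$, where $\eta'=\eta/(27^dJ)$.

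[Proof of Claim 1] Translate so that $c=0$. Put $B=D\cap Q(0,6\delta)$, and let $B_U$ be its projection to the coordinates in $U$. For $U\subsetneq W$, $j\in V$ and $|k|\le3d+7$, define
$$\sigma_{U,j,k}(q)=\bigl(q(v)-q(j)+k\delta\bigr)_{v\in U}.$$
There are $J$ such maps for each $U$. Define a weight on $B_U$ by
$$\nu_U(z)=\sum_{j,k}\nu\bigl(\sigma_{U,j,k}^{-1}(z)\bigr).$$
Its total is at most $J\nu(D)$. Let $G^U\subseteq B_U$ be the grid given by the induction hypothesis for $\nu_U$ and $\eta'$.

Let $G'_v$ consist of all integers in $B_{\{v\}}$ that are congruent modulo $\delta$ either to $0$ or to an element of some $G^U_v$. A residue class has at most 13 members in $B_{\{v\}}$. Hence $|G'_v|\le13(1+2^dN_{d-1}(\eta'))$.

Given $h$, let $p$ be its lexicographically first minimizer on $G'$. Put
$$T=\begin{cases}D\cap Q(0,\delta)&(\|p\|\ge5\delta),\\ D\setminus Q(0,9\delta)&(\|p\|<5\delta).\end{cases}$$

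Consider the pairs $(U,a)$ with $U\subsetneq W$ and $a\in B_{W\setminus U}$, where each $a(v)$ is congruent to $p(v)$ or to $0$. There are at most $27^d$ such pairs. For each of them, we have
$$\{a\}\times G^U\subseteq G'.\tag{3.1}$$
Thus the order of $h(a,\cdot)\in\mathcal H(B_U)$ on $G^U$ is known. Let $Y_{U,a}\subseteq B_U$ be the set that this order determines by the induction hypothesis, and put
$$Y'=\bigcup_{(U,a)}\ \bigcup_{j,k}\ \sigma_{U,j,k}^{-1}(Y_{U,a}).$$
Then $\nu(Y')\le\sum_{(U,a)}\nu_U(Y_{U,a})\le27^d\eta'J\nu(D)=\eta\nu(D)$. Each map $\sigma_{U,j,k}$ pulls difference inequalities back to difference inequalities, which gives the bound on their number.

Now let $q\in T$ and $h(q)<h(p)$. In both cases of the definition of $T$ we have $\|q-p\|\ge4\delta$. Take $y,U,j,k$ from Lemma 3.4.

In the first case, $y\in B$ because $y$ lies between $p$ and $q$. In the second case, $y\in B$ because $y\in D$ and $\|y-p\|\le\delta$. Since $|p(j)|\le6\delta$, we have $|k|\le3d+7$. Therefore $y=(a,\sigma_{U,j,k}(q))$ for one of our pairs $(U,a)$.

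By (3.1), $h(y)<h(p)\le\min_{G^U}h(a,\cdot)$. Hence $\sigma_{U,j,k}(q)\in Y_{U,a}$, and $q\in Y'$. [End of Claim 1]

We now arrange such tests in a tree that does not depend on $h$. The case $\mu(D)=0$ is trivial, so assume $\mu(D)=1$. Put $\kappa=400^{-d}$ and $\eta=\kappa\varepsilon/2$.

The nodes of the tree are subsets $E\subseteq D$, and the root is $D$. A node is a leaf if $\mu(E)\le\varepsilon/2$. At any other node, let $\nu$ be the restriction of $\mu$ to $E$. Let $\delta\ge0$ be the least integer such that $\nu(Q(c,\delta))\ge\kappa\mu(E)$ for some $c\in D$.

- If $\delta=0$, use the test $G'=T=\{c\}$, $Y'=\emptyset$. The only child is $E\setminus\{c\}$.
- If $\delta\ge1$, use the test of Claim 1 for $c,\delta,\nu,\eta$. The children are $E\setminus Q(c,\delta)$ and $E\cap Q(c,9\delta)$.

**Claim 2.** Each child of $E$ has weight at most $(1-\kappa)\mu(E)$, and the tree has at most $4/(\kappa\varepsilon^2)$ inner nodes.

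[Proof of Claim 2] The first child has weight at most $(1-\kappa)\mu(E)$ by the choice of $c$.

For $\delta\ge1$ we have $18\delta+1\le19(2\delta-1)$. So $D\cap Q(c,9\delta)$ is covered by $19^d$ cubes of radius $\delta-1$ with centers in $D$. By the minimality of $\delta$, the second child has weight at most $19^d\kappa\mu(E)\le(1-\kappa)\mu(E)$.

The squared weights of the children sum to at most
$$\bigl((1-\kappa)^2+361^d\kappa^2\bigr)\mu(E)^2\le(1-\kappa)\mu(E)^2.$$
So the squared weights of all nodes sum to at most $1/\kappa$. Each inner node contributes more than $\varepsilon^2/4$. [End of Claim 2]

Let $G_v$ be the union of the sets $G'_v$ over all inner nodes. Given $h$, start at the root and move repeatedly from $E$ to its child $E\setminus T$, until a leaf is reached. Let $Y$ be the union of this leaf and the sets $E\cap Y'$ met along the way.

A point $q$ with $h(q)<\min_Gh$ either stays in the current node until the leaf, or lies in $E\cap T$ at some node. In the latter event it lies in $E\cap Y'$. This proves (a). For (b), we have
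$$\mu(Y)\le\frac\varepsilon2+\eta\sum_{i\ge0}(1-\kappa)^i=\varepsilon.$$

By Claims 1 and 2, the bound on $|G_v|$ and (c) hold with
$$N_d(\varepsilon)\le2^{O(d)}\,\varepsilon^{-2}\,N_{d-1}\bigl(2^{-O(d)}\varepsilon\bigr).$$
This recurrence gives $\log N_d(\varepsilon)=O(d^3+d\log(1/\varepsilon))$. □

**Remark 3.6.** The proof is constructive. If $d$, $\varepsilon$ and the size of the support of $\mu$ are bounded, then $G$ and $Y$ are found with a bounded number of arithmetic operations. In particular, $c$ and $\delta$ can be found by inspecting the bounding boxes of all subsets of the support. □

### 3.3 Algorithm

Let $h\in\mathcal H(D)$, where the sides of $D$ have length at most $K$. Put $N=N_d(1/4)$ and $s=4N$.

For a nonempty set $C\subseteq D$, we first define a weight $\mu_C$ of bounded support. For each pair $u<v$ in $V$ and each $i=1,\dots,s$, let $t_i$ be the least integer such that at least $i|C|/s$ points of $C$ satisfy $q(u)-q(v)\le t_i$. Partition $\mathbf Z$ into the singletons $\{t_i\}$ and the remaining intervals. Each remaining interval contains the value $q(u)-q(v)$ for at most $|C|/s$ points of $C$.

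Call two points of $C$ equivalent if their differences fall in the same parts for all pairs $u<v$. Let $\mu_C$ put the cardinality of each class on one point of that class.

A difference inequality is constant on every class, apart from classes with at most $|C|/s$ points in total. Thus every set $Y$ defined by $N$ difference inequalities satisfies
$$|C\cap Y|\le\mu_C(Y)+|C|/4.\tag{3.2}$$

**Algorithm** SIEVE_L

Step 0: Set $C:=D$, and let $p$ be any point of $D$.

Step 1: If $C=\emptyset$, then stop. [$p$ is a minimizer of $h$.]

Step 2: Construct the grid $G$ of Theorem 3.5 for $\mu_C$ and $\varepsilon=1/4$.

Step 3: Sort $G\cup\{p\}$ by the values of $h$, and replace $p$ by a best point.

Step 4: Set $C:=C\cap Y$, with $Y$ as in Theorem 3.5. Go to Step 1. □

*Proof of Theorem 3.1.* (i): We first reduce to a box. The function
$$\rho(p)=\sum_{u,v}\max\{0,\ p(u)-p(v)-b_{uv}\},$$
summed over the given inequalities, is submodular and vanishes exactly on the sublattice $\operatorname{dom}g$. Redefine $g$ outside $\operatorname{dom}g$ as $\rho$ plus the largest finite value of $g$.

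The new function satisfies (SSQSB$_{\rm w}$). For two points of the old domain this is the hypothesis. For any other pair it follows from (SSQSB$_{\rm w}$) for $\rho$, since the larger value of $\rho$ is then positive. A comparison for the new function costs at most one comparison for the old one.

Normalize by $p(0)=0$ and restrict to the bounding box $D$ of the old domain. We obtain $h\in\mathcal H(D)$ with the same minimizers.

In SIEVE_L, the set $C$ always contains every point better than $p$, by Theorem 3.5 (a). Hence the output is a minimizer. By (b), (c) and (3.2), each iteration at least halves $|C|$. So there are at most $d\log(K+1)+1$ iterations. Each sorts at most $N^d+1=2^{O(d^4)}$ points.

Now fix $d$. The set $C$ is defined by $O(\log K)$ difference inequalities. By distinguishing the intervals between their thresholds, we write $C$ as a disjoint union of $(\log K)^{O(1)}$ sets of integer points in polytopes. Integer points of a rational polytope of fixed dimension can be counted in polynomial time [1].

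Counting and binary search then give the numbers $t_i$, the sizes of the classes, and a point in each class. The support of $\mu_C$ has at most $(2s+1)^{n^2}$ points, so Remark 3.6 applies to Steps 2 and 4.

(ii): For $t\in[0,K]$, define
$$\varphi_t(\alpha)=\begin{cases}-\alpha&(0\le\alpha<t),\\-K-1&(\alpha=t),\\ \alpha&(t<\alpha\le K).\end{cases}$$
By Theorem 2.1, $h(p)=\varphi_t(p(1))$ belongs to $\mathcal H([0,K]^d)$. Each evaluation has at most three possible answers. Hence a deterministic algorithm with $k$ evaluations is correct for at most $3^k$ values of $t$. Averaging over a uniformly random $t$ gives the claim. □

## 4 Minimization under Weak Quasi M-convexity

For a positive integer $L$, put
$$B_L=\{x\in\mathbf Z^V\mid x(V)=0,\ |x(v)|\le L\ (v\in V)\}.$$

**Theorem 4.1.** *Consider the functions $f$ that satisfy* (SSQM$_{\rm w}$) *and have $\operatorname{dom}f=B_L$.*

(i) *A minimizer can be found with at most $(2\lceil\log(2L+1)\rceil+1)^{n-1}$ comparisons.*

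(ii) *There is an absolute constant $C$ such that the following holds for $n\ge2$ and $L\ge2^{Cn^4}$. Every randomized algorithm making fewer than $\lfloor(\log L)/(2n)\rfloor^{n-1}$ evaluations finds a minimizer with probability at most $1/4$ for some such $f$.*

In particular, no bound of the form $c(n)(\log L)^{O(1)}$ is possible, whatever the function $c$.

*Proof of* (i). Fix a coordinate, and let $\varphi(t)$ be the minimum of $f$ on the slice where it equals $t$. The nonempty slices form an interval.

Suppose that $\varphi(t')<\varphi(t)$, and apply Theorem 2.2 (ii) to minimizers of the two slices. The improving step must leave the slice $t$, and it moves toward $t'$. Thus $\varphi$ strictly decreases in the first step from $t$ toward $t'$.

It follows that a comparison of $\varphi(t)$ with $\varphi(t+1)$ shows a side on which $\varphi$ attains its minimum. Binary search needs at most $\lceil\log(2L+1)\rceil$ such comparisons. Each uses two minimizations on slices, and one more minimization is needed at the end. By Theorem 2.2 (i), we may recurse on the slices. □

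For (ii), we hide the minimizer on a curve, the curve on a surface, and so on through all dimensions.

### 4.1 Functions Defined by a Flag of Surfaces

Let $E=\{z\in\mathbf R^V\mid z(V)=0\}$, with coordinates $z(1),\dots,z(d)$. The vectors $\chi_v-\chi_u$ with $u\neq v$ are called *roots*. They have norm 1.

Put $H=n^{2n}$ and $\theta=(2nH)^{-n}$. Choose linear forms $\ell_1,\dots,\ell_d$ on $E$, with coefficients in $\{0,\dots,H\}$, such that
$$\det(\ell_i(r_j))_{i,j\le k}\ne0\quad\text{for all $k\le d$ and all linearly independent roots } r_1,\dots,r_k.$$
This is possible because the product of these determinants, taken over sets of roots up to sign, is a nonzero polynomial of degree at most $H$ in the coefficients.

Call a tuple $(\psi_1,\dots,\psi_k)$ of functions on $E$ *admissible* if each $\psi_i-\ell_i$ is $\theta$-Lipschitz.

**Lemma 4.2.** *Let $(\psi_1,\dots,\psi_k)$ be admissible, and let $r_1,\dots,r_k$ be linearly independent roots.*

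(i) *If the $\psi_i$ are linear, then $\det(\psi_i(r_j))$ has the same nonzero sign as $\det(\ell_i(r_j))$.*

(ii) *For $z\in E$, the map $t\mapsto(\psi_i(z+\sum_jt_jr_j))_{i\le k}$ is a bi-Lipschitz bijection of $\mathbf R^k$.*

(iii) *For $z,z'\in E$, there are admissible linear forms $\ell'_i$ with $\ell'_i(z'-z)=\psi_i(z')-\psi_i(z)$.*

*Proof.* The matrix $A=(\ell_i(r_j))$ is integral and nonsingular, and its entries have absolute value at most $H$. Note that $k\cdot k!\,(H+1)^{k-1}\theta\le1/2$. This quantity bounds the change of the determinant, which proves (i).

In the maximum norm, $A^{-1}$ has norm at most $k!H^{k-1}$. The map in (ii) differs from $t\mapsto At$ by a $k\theta$-Lipschitz map. So (ii) follows from the contraction principle.

For (iii), add to $\ell_i$ a suitable multiple of a coordinate at which $\|z'-z\|$ is attained. □

Fix an admissible tuple $(\phi_1,\dots,\phi_d)$, and put
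$$\Sigma_0=E,\qquad\Sigma_k=\{z\in E\mid \phi_1(z)=\dots=\phi_k(z)=0\}.$$
By Lemma 4.2 (ii), $\Sigma_k$ is a Lipschitz image of $\mathbf R^{d-k}$, and $\Sigma_d$ is a single point $z_*$.

A point $z\in\Sigma_{k-1}\setminus\Sigma_k$ has *level* $k$ and *sign* $\sigma=\operatorname{sgn}\phi_k(z)$. For such a point, define
$$F(z)=-4k+\arctan(\sigma\ell_k(z)).$$
Put $F(z_*)=-4n$. Points of higher level have smaller values, and $z_*$ is the unique minimizer.

The function $F$ attains its minimum on every nonempty compact set not containing $z_*$. Indeed, the points of highest level in that set form a compact set on which $F$ is continuous.

**Lemma 4.3.** *Let $z$ have level $k$ and sign $\sigma$.*

(i) *For any linearly independent roots $r_1,\dots,r_k$, there are points $z(s)=z+\sum_jt_j(s)r_j$, with $t(s)\to0$ as $s\downarrow0$, such that $F(z(s))<F(z)$ for small $s>0$.*

(ii) *Let $z'\ne z$ and $F(z')\le F(z)$. If $z'-z$ lies in the cone $\mathcal K$ generated by a set of roots, then $z+\mathcal K$ contains points arbitrarily near $z$ with value less than $F(z)$.*

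*Proof.* (i): Apply Lemma 4.2 (ii) to $(\phi_1,\dots,\phi_{k-1},\ell_k)$. It gives $z(s)\in\Sigma_{k-1}$ with $\ell_k(z(s))=\ell_k(z)-\sigma s$ and $t(s)\to0$. For small $s$, the level and the sign are unchanged.

(ii): We have $z'\in\Sigma_{k-1}$, and either $\sigma\ell_k(z')\le\sigma\ell_k(z)$ or $\sigma\phi_k(z')\le0<\sigma\phi_k(z)$. In both cases, Lemma 4.2 (iii) gives admissible linear forms with
$$\ell_i'(z'-z)=0\quad(i<k),\qquad\sigma\ell'_k(z'-z)\le0.$$
Write $z'-z=\sum_{j\le m}t^0_jr_j$, where all $t^0_j>0$ and the $r_j$ are linearly independent generators of $\mathcal K$. Consider the system
$$\ell'_i\Bigl(\sum_jt_jr_j\Bigr)=0\quad(i<k),\qquad\sigma\ell'_k\Bigl(\sum_jt_jr_j\Bigr)=-1.\tag{4.1}$$

This system has a nonnegative solution. If $\sigma\ell'_k(z'-z)<0$, rescale $t^0$. Otherwise $t^0$ lies in the kernel, so Lemma 4.2 (i) shows that $m>k$ and that the system has rank $k$. We then add a large multiple of $t^0$ to any solution.

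A basic nonnegative solution has at most $k$ positive entries. It cannot have fewer, by Lemma 4.2 (i) applied to the first $k-1$ equations. Keep only these $k$ roots. By Cramer's rule and Lemma 4.2 (i), the solution of (4.1) for these roots is positive for *every* admissible tuple of linear forms.

Take $z(s)$ as constructed in (i) for these roots. By Lemma 4.2 (iii), $t(s)/s$ solves such a system. Hence $z(s)\in z+\mathcal K$. □

We pass to the lattice by minimizing $F$ over translates of the permutohedron
$$Z=\sum_{u<v}[-\tfrac12,\tfrac12](\chi_u-\chi_v)=\{z\in E\mid z(S)\le\tfrac12|S|(n-|S|)\ \ (S\subseteq V)\}.$$
Fix $\tau\in E$ with $\|\tau\|\le1$. For $x\in E\cap\mathbf Z^V$, define the *cell* $Z_x$ and the value $f(x)$ by
$$Z_x=x+\tau+Z,\qquad f(x)=\min_{z\in Z_x}F(z).\tag{4.2}$$
The cells cover $E$, and $Z_x\subseteq Q(x,n)$.

Call $\tau$ *generic* if, for each $k\le d$, the set $\Sigma_{k-1}$ meets no face of dimension less than $k-1$ of any cell. Almost every $\tau$ is generic, since the exceptions lie in countably many Lipschitz images of subsets of $\mathbf R^{d-1}$.

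**Theorem 4.4.** *If $\tau$ is generic, then the function $f$ in (4.2) satisfies* (SSQM$_{\rm w}$).

*Proof.* Let $x\ne y$, and assume by symmetry that $f(y)\le f(x)$. Let $z$ and $z'$ minimize $F$ on $Z_x$ and $Z_y$, respectively.

(Case 1: $z\ne z'$.) Then $z\ne z_*$. Let $k$ be its level.

Call a root $r$ *free* if $z+sr\in Z_x$ for some $s>0$, and let $\mathcal K$ be the cone generated by the free roots. The description of $Z$ as a sum of segments gives three facts:

- $Z_x\subseteq z+\mathcal K$, and these two sets agree near $z$;
- for each root $r$, at least one of $r$ and $-r$ is free;
- $Z_x+[0,1]r\subseteq Z_x\cup Z_{x+r}$ for each root $r$.

**Claim.** If $r$ is not free, then $f(x+r)<f(x)$.

[Proof of Claim] Since $\tau$ is generic, $z$ lies in the relative interior of a face of $Z_x$ of dimension at least $k-1$. The direction space of this face is spanned by roots. Choose linearly independent roots $r_1,\dots,r_{k-1}$ in it. All $\pm r_j$ are free, so $r_k=r$ is independent of them.

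Take $z(s)$ from Lemma 4.3 (i), with $s$ small. Since $F(z(s))<F(z)$, we have $z(s)\notin Z_x$, and so $z(s)\notin z+\mathcal K$. As $-r$ is free, this forces $t_k(s)>0$. Thus $z(s)\in Z_x+[0,1]r$, and therefore $z(s)\in Z_{x+r}$. [End of Claim]

The vector $y-x$ is a sum of roots $\chi_v-\chi_u$ with $u\in\operatorname{supp}^+(x-y)$ and $v\in\operatorname{supp}^-(x-y)$. Suppose that all of them are free. Since $z'-(y-x)\in Z_x$, we get $z'-z\in\mathcal K$. Then Lemma 4.3 (ii) contradicts the minimality of $z$ on $Z_x$.

So one of these roots is not free, and the Claim gives $\Delta f(x;v,u)<0$.

(Case 2: $z=z'$.) Put $\rho(S)=(z-\tau)(S)+\frac12|S|(n-|S|)$. Since $Z=-Z$, the lattice points whose cells contain $z$ form the set
$$B=\{x'\in\mathbf Z^V\mid x'(S)\le\lfloor\rho(S)\rfloor\ (S\subseteq V),\ x'(V)=0\}.$$
For incomparable $S$ and $T$ we have
$$\rho(S)+\rho(T)-\rho(S\cup T)-\rho(S\cap T)=|S\setminus T|\,|T\setminus S|\ge1.$$
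Rounding down $\rho(S)$ and $\rho(T)$ loses less than 2 in total, so $\lfloor\rho\rfloor$ is submodular.

By Theorem 2.3, there are $u\in\operatorname{supp}^+(x-y)$ and $v\in\operatorname{supp}^-(x-y)$ such that the cells of $x-\chi_u+\chi_v$ and $y+\chi_u-\chi_v$ both contain $z$. Hence $\Delta f(x;v,u)\le0$ and $\Delta f(y;u,v)\le0$, as required. □

### 4.2 Lower Bound

*Proof of Theorem 4.1* (ii). Put $m=\lfloor(\log L)/(2n)\rfloor$, $T=m^d$ and $M=4d\cdot3^m$. Define scales by $R_1=n$ and
$$A_k=2^{n+1}nHMR_k,\qquad\lambda_k=dA_k/\theta,\qquad R_{k+1}=7T^2\lambda_k\qquad(1\le k\le d).$$
Then
$$\log R_{d+1}\le\tfrac12(\log3)\log L+2n^2\log\log L+O(n^3\log n).$$
Since $\frac12\log3<0.8$, we have $R_{d+1}\le L$ if $C$ is large enough.

We choose $\phi_k=\ell_k-\omega_k$ at random, where
$$\omega_k(z)=\sum_{a\in\mathbf Z^W}\xi_{k,a}\prod_{v\in W}\max\{0,\ 1-|z(v)/\lambda_k-a(v)|\}.$$
For $\|a\|\le L+1$, the $\xi_{k,a}$ are independent and uniform on $\{1,\dots,A_k\}$. The remaining $\xi_{k,a}$ equal 1. Thus $\omega_k$ interpolates random values at the *nodes* $\lambda_ka$. Its Lipschitz constant is at most $dA_k/\lambda_k=\theta$.

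There are finitely many outcomes, so one $\tau$ is generic for all of them. Let $f$ be the function (4.2) restricted to $B_L$. It satisfies (SSQM$_{\rm w}$) by Theorems 4.4 and 2.2 (i).

We have $|\ell_k(z_*)|\le A_d$ for all $k$, so $\|z_*\|\le d!H^{d-1}A_d\le\lambda_d/d$. Any lattice point whose cell contains $z_*$ therefore has all coordinates at most $\lambda_d+n^2\le L$ in absolute value. These points are exactly the minimizers of $f$.

By averaging, it suffices to consider a deterministic algorithm. We count its output as a last query, so it makes at most $T$ queries, which we may assume lie in $B_L$.

A query is a *$k$-hit* if its cell meets $\Sigma_k$. Put $r_0=0$ and $r_k=6T\lambda_k$ for $k\ge1$. A $k$-hit is *new* if its distance from every earlier $k$-hit exceeds $r_k$. Let $X_k$ be the number of new $k$-hits. Then $X_0\le T$, and success implies $X_d\ge1$.

**Claim.** For $1\le k\le d$ and positive integers $a,b$, we have $\Pr[X_{k-1}\le a,\ X_k\ge b]\le3^aM^{-b}$.

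[Proof of Claim] Condition on all $\omega_j$ with $j\ne k$. These determine which queries are $(k-1)$-hits and which of them are new. They also determine the value of $f$ at every query that is not a $(k-1)$-hit.

Each $(k-1)$-hit lies within $Tr_{k-1}$ of a new $(k-1)$-hit $x$ made no later. Its cell lies in $Q(x,R_k)$, since $Tr_{k-1}+n\le R_k$. The value of $f$ there depends on $\omega_k$ only through the sign of $\phi_k$ on this cube.

Give each new $(k-1)$-hit $x$ the letter $+$, $-$ or $0$, according as $\phi_k$ is positive on $Q(x,R_k)$, is negative on it, or has a zero in it. Call the last case an *alarm*.

At an alarm, read the values $\xi_{k,\cdot}$ at all nodes within $2\lambda_k$ of $x$. As $R_k\le\lambda_k$, they determine $\phi_k$ on the cube. Call the alarm *fresh* if the node nearest to $x$, with ties broken by a fixed rule, has not been read before.

There are at least $X_k$ fresh alarms. Indeed, an alarm that is not fresh lies within $3\lambda_k$ of an earlier alarm, and each $k$-hit lies within $R_k$ of an alarm. So each $k$-hit lies within $3T\lambda_k$ of a fresh alarm. New $k$-hits are more than $6T\lambda_k$ apart, so they are assigned to different fresh alarms.

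Now fix a word in $\{+,-,0\}^a$. Simulate the algorithm, taking the letters from this word and reading the true values at the alarms. Stop if the word is exhausted when a letter is needed, or if the letters used and the values read fit no outcome. This simulation depends on $\omega_k$ only through the values it reads.

Call an alarm at $x$ *justified* if $|\phi_k(x)|\le nHR_k$. Every true alarm is justified, since $\phi_k$ is $nH$-Lipschitz.

At a fresh alarm, read the nearest node last. Its value is uniform, given everything read before. Its coefficient in $\omega_k(x)$ is at least $2^{-d}$. So at most $2^nnHR_k+1\le A_k/M$ of its values justify the alarm. Consequently, the simulation has $b$ fresh alarms with the first $b$ all justified with probability at most $M^{-b}$.

If $X_{k-1}\le a$ and $X_k\ge b$, this event occurs for the true word, padded to length $a$. A union bound over the $3^a$ words finishes the proof. [End of Claim]

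Put $a_k=m^{d-k}$, so that $a_0=T$ and $a_d=1$. If the algorithm succeeds, there is a least $k\ge1$ with $X_k\ge a_k$, and for this $k$ we have $X_{k-1}\le a_{k-1}$. The probability of success is therefore at most
$$\sum_{k=1}^d3^{a_{k-1}}M^{-a_k}=\sum_{k=1}^d\Bigl(\frac{3^m}{M}\Bigr)^{a_k}\le\frac14.\qquad\square$$
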